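# Lower Bounds for the Calculation of the Joint Distribution of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the joint distribution function of the order statistics of $n$ independent random variables from a fixed number $k\ge2$ of groups can be evaluated. Noe's recursion is numerically stable because it applies only additions, multiplications and non-negative constants to the increments of the marginal distribution functions. We prove unconditionally that, for groups of equal size, every straight-line program of this kind needs $n^k/(\log n)^{O(1)}$ multiplications. For unrestricted exact algorithms we prove an equivalence: running time $O(n^{k-\varepsilon})$ is attainable for some $k\ge 2$ and $\varepsilon>0$ if and only if weighted branching programs can be summed over all inputs exponentially faster than by enumeration. In the other direction, $n^{k+1/2}(\log n)^{O(1)}$ arithmetic operations suffice when subtraction and division are allowed. For two groups, this lowers the exponent of the generalized Bolshev recursion from $4$ to $5/2$.

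## 1. Introduction

Finite-sample calculations for goodness-of-fit tests and for stepwise multiple tests lead to probabilities of the form $\mathbb P(X_{1:n}\le b_1,\dots,X_{n:n}\le b_n)$, where $X_1,\dots,X_n$ are independent. Often the variables fall into a few groups with a common distribution within each group. The $p$-values of true and of false null hypotheses are the standard example; see Roquain and Villers (2011).

For one group, $O(n^2)$ arithmetic operations suffice, either by Bolshev's recursion or by the numerically preferable method of Moscovich (2020). Several groups were treated by Glueck et al. (2008) and Blanchard et al. (2014). Von Schroeder and Dickhaus (2020) extended two classical recursions to two groups of sizes $n_1$ and $n_2$. Their version of Bolshev's recursion takes $O(n_1^2n_2^2)$ operations and is intended for exact rational arithmetic. Their version of Noe's recursion takes $O(n_1^2n_2^2n)$ operations and is free of cancellation, which permits faithful rounding. The later algorithms of Galgana et al. (2021) and Kiah et al. (2021) allow arbitrary marginals, but are exponential in the number of order statistics considered.

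When all marginals differ, the problem contains the permanent, for which lower bounds are classical (Valiant, 1979; Jerrum and Snir, 1982). For a fixed number $k$ of groups, we know of no earlier superlinear lower bound. The recursions fill a table with about $n_1\cdots n_k$ entries, but the input consists of only $kn$ numbers, and often a single entry is wanted. Can that entry be had for much less than the size of the table?

We answer this question for both modes of evaluation considered by von Schroeder and Dickhaus. Section 2 fixes notation. Section 3 shows that, for equal group sizes, the answer is negative for programs that only add and multiply non-negative quantities. Section 4 treats arbitrary exact algorithms, for which the question turns out to be equivalent to an open problem about branching programs. Section 5 gives an algorithm whose operation count exceeds the size of the table by only a factor of about $\sqrt n$. Section 6 draws a consequence for step-up tests, and Section 7 describes the remaining gaps. The longer proofs are in the Appendix.

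## 2. Order Statistics in $k$-Group Models

Let $[n]:=\{1,\dots,n\}$. Implied constants may depend on $k$, and $\tilde O$ hides powers of $\log n$. For vectors in $\mathbb N_0^k$ we use multi-index notation, with $|\mathbf m|:=\sum_g m_g$ and $0^0:=1$. We write $\mathbf i<\mathbf m$ if $\mathbf i\le\mathbf m$ componentwise and $\mathbf i\ne\mathbf m$.

Fix continuous distribution functions $F_1,\dots,F_k$, positive group sizes $\mathbf n=(n_1,\dots,n_k)$ with $n=|\mathbf n|$, and thresholds $b_1\le\dots\le b_n$. For $|\mathbf m|\le n$, pool $m_g$ independent observations from each $F_g$ and put
$$\Psi(\mathbf m):=\mathbb P\big(X_{t:|\mathbf m|}\le b_t\text{ for all }t\le|\mathbf m|\big).$$
The task is to compute $\Psi(\mathbf n)$ from the vectors $\mathbf u_t:=(F_1(b_t),\dots,F_k(b_t))$, $t\in[n]$.

Bolshev's recursion reads
$$1=\sum_{\mathbf i\le\mathbf m}\binom{\mathbf m}{\mathbf i}\Psi(\mathbf i)\,(\mathbf 1-\mathbf u_{|\mathbf i|+1})^{\mathbf m-\mathbf i}.\tag{1}$$
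Indeed, for $\mathbf i<\mathbf m$ the summand is the probability that the first violated inequality has index $|\mathbf i|+1$ and that the $|\mathbf i|$ smallest observations have group counts $\mathbf i$. For $k=2$ this is Lemma 1 of von Schroeder and Dickhaus (2020). We use the following homogeneous form, familiar in the one-group case as the recursion for Gončarov polynomials.

**Lemma 1.** *Let $Q>0$, $\mathbf w_s:=-Q\mathbf u_{s+1}$ and $N(\mathbf m):=Q^{|\mathbf m|}\Psi(\mathbf m)$. Then $N(\mathbf 0)=1$ and*
$$N(\mathbf m)=-\sum_{\mathbf i<\mathbf m}\binom{\mathbf m}{\mathbf i}\mathbf w_{|\mathbf i|}^{\,\mathbf m-\mathbf i}N(\mathbf i),\qquad 0<|\mathbf m|\le n.\tag{2}$$
*Equivalently, the polynomials $P_s(z):=\sum_{|\mathbf i|=s}\frac{s!}{\mathbf i!}N(\mathbf i)z^{\mathbf i}$ and $L_s(z):=\langle\mathbf w_s,z\rangle$ satisfy $P_0=1$ and*
$$P_m=-\sum_{s<m}\binom ms L_s^{m-s}P_s,\qquad m\in[n].\tag{3}$$

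*Proof.* Put $L_n:=0$. Multiply (1) by $Q^{|\mathbf m|}z^{\mathbf m}/\mathbf m!$, sum over $\mathbf m$, and divide by $\exp(Q\sum_g z_g)$. This gives $\sum_{s\le n}P_se^{L_s}/s!=1$ up to terms of degree greater than $n$. Now compare coefficients. ∎

## 3. Cancellation-Free Evaluation

Let $x_{g,t}:=F_g(b_t)-F_g(b_{t-1})$, where $F_g(b_0):=0$. For a matrix $m=(m_{g,t})\in\mathbb N_0^{k\times n}$, let $m_{\le t}$ be the sum of all entries in its first $t$ columns. The multinomial formula gives
$$\Psi(\mathbf n)=\mathbf n!\sum_m\prod_{g,t}\frac{x_{g,t}^{m_{g,t}}}{m_{g,t}!},\tag{4}$$
where $m$ runs over the matrices with row sums $\mathbf n$ and $m_{\le t}\ge t$ for all $t$. We denote this polynomial by $\Psi$. Inequalities between polynomials are understood coefficientwise.

**Definition 1.** A *cancellation-free program* is a straight-line program that starts from the $x_{g,t}$ and arbitrary non-negative real constants and uses only additions and multiplications.

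Such programs are also called monotone arithmetic circuits. Noe's recursion and its two-group version are examples.

**Theorem 1.** *Let $k\ge2$ be fixed and $n_1=\dots=n_k$. Every cancellation-free program for $\Psi(\mathbf n)$ contains*
$$\Omega\!\left(\frac{n^k}{(\log n)^{8(k-1)}}\right)$$
*multiplications of two non-constant operands.*

Additions are not counted. The bound therefore remains valid if all values $F_g(b_t)$ and all their non-negative differences within a group are supplied for free. It rests on the following lemma, which says that no single product can account for much of $\Psi$.

**Lemma 2.** *In the setting of Theorem 1 there is a linear functional $\Lambda$ on polynomials, non-negative on monomials and with $\Lambda(\Psi)=1$, that has the following property. If $A_1,A_2,A_3$ have non-negative coefficients and degrees $d_1,d_2,d_3\ge1$, and $A_1A_2A_3\le\Psi$, then*
$$\Lambda(A_1A_2A_3)=O\!\left(\left(\frac{n\log^8n}{d_1d_2d_3}\right)^{k-1}\right).$$

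The idea is that the three factors have to divide the $n$ thresholds among themselves. The polynomial for three observations has an irreducible quadratic factor, and as a result every change of ownership between neighbouring thresholds loses a constant fraction of the mass. So a useful factor owns a union of $O(\log n)$ intervals. Its degree in each group is fixed, however. If the group labels fluctuate randomly on all scales, the labels in those intervals are unlikely to match these degrees.

Decomposing a monotone circuit into products is standard (Jerrum and Snir, 1982). Lower bounds that use the values of the coefficients, and not only their positions, appear in Yehudayoff (2019). Our use of relative entropy is borrowed from direct-product arguments such as that of Raz (1998).

**Remark 1.** There is a cancellation-free program with $O(n^{k+2})$ operations, so the exponent in Theorem 1 is within $2$ of the truth for every $k$. It suffices to carry out Noe's step one group at a time. Start with the table $q(\mathbf i)=1\{\mathbf i=\mathbf 0\}$, $\mathbf i\le\mathbf n$. For $t=1,\dots,n$, replace $q(\mathbf i)$ by $\sum_j\binom{i_g}{j}x_{g,t}^j\,q(\mathbf i-j\mathbf e_g)$ for $g=1,\dots,k$ in turn, and then set the entries with $|\mathbf i|<t$ to zero.

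## 4. Exact Evaluation

We now admit arbitrary algorithms on a word RAM. The inputs $F_g(b_t)$ are fractions with a common denominator $Q\le n^2$, so that $N(\mathbf n)$ is an integer with $O(n\log n)$ bits. Let $e_k$ be the infimum of all $e>1$ such that $\Psi(\mathbf n)$ can be computed exactly in time $O(n^e)$ for all $k$-group instances. We compare this problem with a generic counting problem.

**Definition 2.** A *weighted branching program* of size $S$ in $\nu\le S$ variables consists of indices $\iota_1,\dots,\iota_S\in[\nu]$ and integer $S\times S$ matrices $M_j(0),M_j(1)$, $j\in[S]$, with entries bounded in absolute value by $2^S$. Rows and columns are numbered from $0$. Its *total* is
$$Z:=\sum_{\xi\in\{0,1\}^\nu}\big[M_1(\xi_{\iota_1})\cdots M_S(\xi_{\iota_S})\big]_{0,0}.$$
Let $\sigma$ be the infimum of all $\alpha\ge0$ such that $Z$ can be computed in time $2^{\alpha\nu}S^{O(1)}$.

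Enumeration gives $\sigma\le1$. If $\sigma<1$, then the satisfying assignments of arbitrary Boolean formulas and branching programs of size $2^{o(\nu)}$ can be counted in time $O((2-\delta)^\nu)$ for some $\delta>0$. Branching programs were proposed as a basis for lower bounds by Abboud et al. (2016). The algorithms that recently refuted the exponential time hypothesis concern clauses of bounded width (see MIT Hardness Group, 2026). To our knowledge, whether $\sigma=1$ remains open.

**Theorem 2.** *For every $k\ge2$ we have $e_k\ge\sigma k$, and $e_k/k\to\sigma$ as $k\to\infty$. In particular, $e_k\ge k$ holds for all $k\ge2$ if and only if $\sigma=1$.*

Thus the assumption $\sigma=1$ is necessary as well as sufficient for this family of lower bounds. Whatever the value of $\sigma$, we obtain $e_k\le(e_2/2+o(1))k$. Hence an $O(n^{2-\varepsilon})$ algorithm for two groups would also beat the size of the table for every large $k$.

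The main step is to show that Bolshev's recursion, read modulo a prime, can be programmed.

**Definition 3.** A *counter program* over $\mathbb F_p$ has states $0,\dots,W-1$, counters indexed by $(g,d)$ with $g\in[k]$ and $0\le d<c$, a target $D\ge1$, and $T\ge kcD$ instructions. Instruction $j$ consists of a matrix $C_j\in\mathbb F_p^{W\times W}$, a set $I_j$ of states and a counter $(g_j,d_j)$.

A *run* is a sequence of states $v_0,\dots,v_T$ with $v_0=v_T=0$, and its weight is $\prod_jC_j(v_{j-1},v_j)$. The counters start at zero, and step $j$ adds one to counter $(g_j,d_j)$ if $v_j\in I_j$. The *value* of the program is the total weight of the runs in which every counter ends at $D$.

**Lemma 3.** *Fix $k\ge2$ and $c\ge1$. Given a counter program over $\mathbb F_p$ with $p>(W+2c)T$, one can compute in time $\tilde O(n)$ group sizes with $p^{k+8}\le n<p^{c+k+8}$, vectors $\bar{\mathbf w}_0,\dots,\bar{\mathbf w}_{n-1}\in\mathbb F_p^k$ and a non-zero $\gamma\in\mathbb F_p$ with the following property. Whenever the $\mathbf w_s$ in (2) are integer vectors congruent to the $\bar{\mathbf w}_s$, the value of the program is $\gamma N(\mathbf n)\bmod p$.*

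The proof uses Lucas' theorem to turn binomial coefficients into digitwise comparisons. Jones and Matijasevič (1984) used this device to encode register machines in exponential Diophantine equations. The difficulty here is that $\mathbf w_{|\mathbf i|}$ depends only on the sum of the group counts, while each group must keep its own counters. To pass from branching programs to counter programs we interpolate blocks of bits by univariate polynomials, as in Williams (2016).

## 5. Fast Evaluation of Bolshev's Recursion

**Theorem 3.** *For fixed $k\ge1$, all values $\Psi(\mathbf i)$ with $\mathbf i\le\mathbf n$ can be computed with $\tilde O(n_1\cdots n_k\sqrt n)$ additions, subtractions, multiplications and divisions. Moreover, $e_k\le k+3/2$.*

This gives $\tilde O(n^{3/2})$ operations for one group and $\tilde O(n_1n_2\sqrt n)$ for two. Like Moscovich (2020), we process the thresholds in blocks of length about $\sqrt n$. The additional observation is that the effect of a block on all later indices is described by a single rational function of degree $O(n)$.

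## 6. Consequences for Step-Up Tests

Consider $n$ independent $p$-values, of which $n_1$ are uniform and $n_2$ follow a continuous distribution function $F$. A step-up test with critical values $t_1\le\dots\le t_n$ makes $R$ rejections, $V$ of them false. Its average power is $\mathbb E[R-V]/n_2$. Suppose that the $t_i$ and $F(t_i)$ are given as fractions with a common denominator of at most $n^2$.

**Corollary 1.** *If $\sigma=1$, then for no $\varepsilon>0$ can $\mathbb P(R=0)$, or the average power, be computed exactly in time $O(n^{2-\varepsilon})$ for all such tests.*

## 7. Discussion

For fixed $k\ge2$, the optimal exponent of cancellation-free evaluation lies between $k$ and $k+2$. If $\sigma=1$, the optimal exponent for the running time of exact evaluation lies between $k$ and $k+3/2$. The two-group recursions of von Schroeder and Dickhaus can therefore be accelerated substantially, but in these two settings not below exponent $2$. We have not determined the exponents exactly, and we obtain no non-trivial lower bound for one group.

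Definition 1 excludes branching and division by data-dependent quantities, although a numerically stable method could use both. Neither lower bound applies to methods that only approximate $\Psi$. Corollary 1 concerns general critical values and leaves the exactly linear Benjamini–Hochberg case open. Finally, Theorem 3 is meant for exact arithmetic, and we make no claim about its floating-point behaviour.

## Appendix A. Proofs

### Proof of Lemma 2

We may assume that $n$ is large.

*Step 1: Random group labels.* Starting from $[n]$, recursively split every interval $I$ with $|I|\ge2$ into halves $I^-,I^+$ whose sizes differ by at most one. The Haar vectors
$$h_I:=\big(|I^+|\,1_{I^-}-|I^-|\,1_{I^+}\big)/|I|$$
form an orthogonal basis of the space of vectors in $\mathbb R^n$ with sum zero. Their entries lie in $[-1,1]$, and each index belongs to at most $H:=\lceil\log_2n\rceil$ of the intervals $I$. For every set $E\subseteq[n]$,
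$$|\langle h_I,1_E\rangle|\le|I^-||I^+|/|I|=\|h_I\|^2.\tag{5}$$

Let $\zeta_{g,I}$ be independent and uniform on $[-1,1]$, and put
$$\pi_g:=\frac1k+\frac1{k^2H}\sum_I\zeta_{g,I}h_I\quad(g<k),\qquad \pi_k:=1-\sum_{g<k}\pi_g.$$
For each $t$, $(\pi_g(t))_g$ is a probability vector, and $\sum_t\pi_g(t)=n/k$ for each $g$. Tijdeman (1980) proved that for any sequence of probability vectors there is a labelling $\chi:[n]\to[k]$ with
$$\Big|\#\{s\le t:\chi(s)=g\}-\sum_{s\le t}\pi_g(s)\Big|<1\quad\text{for all }g,t.$$
Take the lexicographically first such labelling. It uses each label exactly $n/k$ times.

Independently, mark each index with probability $1/2$. A marked index $t\in[k+1,n-k]$ with no other mark within distance $2k$ is a *centre*. The windows $[t-k,t+k]$ around the centres are disjoint, and each contains some label at least three times. Permute the labels in each window, by a fixed rule, so that $t-1,t,t+1$ have the same label. From now on $\chi$ denotes the result. For every interval $J$ and every $g$,
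$$\#\{t\in J:\chi(t)=g\}=\langle\pi_g,1_J\rangle+O(1).\tag{6}$$
Partition $[n]$ into *cells*, namely the triples $\{t-1,t,t+1\}$ around the centres and the remaining singletons. The labelling is constant on each cell.

*Step 2: The functional.* Write $\omega$ for all the random choices. Call a monomial $x^m$ *compatible* with $\omega$ if it involves only the variables $x_{\chi(t),t}$ and satisfies $m_{\le t}=t$ at the right end $t$ of every cell. Let $f^\omega$ be the compatible part of a polynomial $f$, and put
$$\Lambda(f):=\mathbb E\big[f^\omega(\mathbf 1)/\Psi^\omega(\mathbf 1)\big].$$

By (4), $\Psi^\omega/\Psi^\omega(\mathbf 1)$ is a product over the cells. (The condition on the row sums holds automatically.) A singleton contributes its variable. A triple with variables $y_1,y_2,y_3$ contributes
$$\tfrac1{16}\,y_1\big(y_1^2+3y_1y_2+3y_1y_3+3y_2^2+6y_2y_3\big).\tag{7}$$
Let $\mu$ be the distribution with generating function (7). The Hessian of the quadratic form in brackets has determinant
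$$\det\begin{pmatrix}2&3&3\\3&6&6\\3&6&0\end{pmatrix}=-18\neq 0,$$
so this form is not a product of linear forms.

Let $\mathcal K$ be the set of distributions on exponent vectors of total degree three that either give no mass to $(1,1,1)$, or have generating function $y_1$ times two linear forms with non-negative coefficients. This set is compact and does not contain $\mu$. By Pinsker's inequality, there is an absolute constant $\kappa>0$ such that the relative entropy satisfies
$$\mathrm{KL}(\mu'\,\|\,\mu)\ge\kappa\quad\text{for all }\mu'\in\mathcal K.\tag{8}$$

*Step 3: Owners.* Let $A_1A_2A_3\le\Psi$. Each $A_i$ is then homogeneous in the variables of each group $g$, say of degree $d_{i,g}$, and $d_1+d_2+d_3=n$. Let $\alpha_i(t)$ be the minimum of $m_{\le t}$ over the monomials $x^m$ of $A_i$. It is non-decreasing, with $\alpha_i(0)=0$ and $\alpha_i(n)=d_i$. Multiplying three minimizers shows that $\sum_i\alpha_i(t)\ge t$.

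Call $t$ *tight* if equality holds. If $t-1$ and $t$ are tight, exactly one $\alpha_i$ increases at $t$, and it increases by one. We call this $i$ the *owner* of $t$. Call $t\in[2,n-1]$ *regular* if $t-2,\dots,t+1$ are tight and $t$ and $t+1$ have the same owner. The other indices in $[n]$ are *irregular*; let $r$ be their number. None of these notions depends on $\omega$.

Put $\theta(\omega):=(A_1A_2A_3)^\omega(\mathbf 1)/\Psi^\omega(\mathbf 1)\in[0,1]$. We claim that
$$\theta(\omega)\le\exp\big(-\kappa\cdot\#\{\text{irregular centres}\}\big).\tag{9}$$

Suppose that $\theta(\omega)>0$. Then all right ends of cells are tight. Let $A_i'$ consist of those terms of $A_i$ that involve only the variables $x_{\chi(t),t}$ and attain the minimum $\alpha_i(t)$ at all right ends of cells. A product of three terms is compatible exactly when each term has these properties, so
$$(A_1A_2A_3)^\omega=A_1'A_2'A_3'.$$

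Let $U_1,U_2,U_3$ be independent random exponent matrices with generating functions $A_i'/A_i'(\mathbf 1)$, and let $U$ be their sum. Since $A_1'A_2'A_3'\le\Psi^\omega$, the law of $U$ has density at most $1/\theta$ with respect to the product law of Step 2. Its relative entropy is therefore at most $\log(1/\theta)$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Writing $\mu_t$ for the law of $U$ on the triple with centre $t$, we get
$$\log(1/\theta)\ge\sum_{\text{centres }t}\mathrm{KL}(\mu_t\,\|\,\mu).$$

By (8), it remains to show that $\mu_t\in\mathcal K$ for every irregular centre $t$. The indices $t-2$ and $t+1$ are tight. If $t-1$ or $t$ is not tight, the pattern $(1,1,1)$ is impossible. Otherwise $t$ and $t+1$ have different owners. By independence, the generating function of $\mu_t$ is a product $G_1G_2G_3$, where $G_i$ is homogeneous and its degree is the number of indices of the triple owned by $i$. If $i$ owns $t-1$, then every monomial of $A_i'$ has
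$$m_{\le t-1}\ge\alpha_i(t-1)=m_{\le t-2}+1,$$
so $y_1$ divides $G_i$. After removing this factor, two linear forms and a constant remain. This proves (9).

*Step 4: Many irregular indices.* We can select at least $(r-2k)/(4k+1)$ irregular indices in $[k+1,n-k]$ at mutual distances greater than $4k$. They are centres independently of each other, each with probability at least $2^{-4k-1}$. By (9),
$$\mathbb E\theta\le\big(1-2^{-4k-1}(1-e^{-\kappa})\big)^{(r-2k)/(4k+1)}.$$
For a suitable constant $C=C(k)$, this is at most $n^{-2k}$ whenever $r\ge C\log n$. Since $d_1d_2d_3\le n^3$, the lemma follows in this case.

*Step 5: Few irregular indices.* Let $r<C\log n$. Put each regular index with owner $i$ into a set $E_i$. There are at most $d_i$ such indices, so the irregular ones can be distributed in such a way that $E_1,E_2,E_3$ partition $[n]$ and $|E_i|=d_i$. Consecutive regular indices have the same owner. Hence $[n]$ splits into at most $2r+1$ intervals, each contained in one $E_i$.

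Suppose that $\theta(\omega)>0$, and take a monomial of $A_i'$. On a cell containing only regular indices, its degree is the number of indices of $E_i$ in that cell. There are at most $r$ other cells. As $\chi$ is constant on cells, $d_{i,g}$ differs from $\#\{t\in E_i:\chi(t)=g\}$ by at most $3r$. By (6), for every $g<k$,
$$\big(\langle\pi_g,1_{E_1}\rangle,\langle\pi_g,1_{E_2}\rangle\big)=(d_{1,g},d_{2,g})+O(\log n).\tag{10}$$

To bound the probability of (10), let
$$\Delta_{IJ}:=\langle h_I,1_{E_1}\rangle\langle h_J,1_{E_2}\rangle-\langle h_J,1_{E_1}\rangle\langle h_I,1_{E_2}\rangle.$$
The centred vectors $1_{E_1}-d_1/n$ and $1_{E_2}-d_2/n$ have Gram determinant $d_1d_2d_3/n$. The Cauchy–Binet formula and (5) give
$$\frac{d_1d_2d_3}{n}=\sum_{\{I,J\}}\frac{\Delta_{IJ}^2}{\|h_I\|^2\|h_J\|^2}\le2\sum_{\{I,J\}}|\Delta_{IJ}|.$$
A summand vanishes if $I$ or $J$ lies within one of the $E_i$, and at most $2rH=O(\log^2n)$ intervals do not. So some pair has $|\Delta_{IJ}|=\Omega(d_1d_2d_3/(n\log^4n))$.

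Condition on all coefficients except $\zeta_{g,I}$ and $\zeta_{g,J}$. The left side of (10) is then uniform on a parallelogram of area $4|\Delta_{IJ}|/(k^2H)^2$, while (10) confines it to a fixed square of area $O(\log^2n)$. Thus (10) has probability $O(n\log^8n/(d_1d_2d_3))$. These events are independent for $g=1,\dots,k-1$, and $\mathbb E\theta\le\mathbb P(\theta>0)$. ∎

### Proof of Theorem 1

Let $n>4$. The program agrees with (4) on an open set, and hence as a polynomial. Remove all gates that compute zero or do not lead to the output. The polynomial $f_v$ at any remaining gate $v$, multiplied by a suitable non-zero term, is at most $\Psi$. It is therefore homogeneous.

At a multiplication gate $v$, write $f_v=A_vB_v$ with $\deg A_v\ge\deg B_v$. Consider the paths that start at the output, follow either operand at an addition, and follow $A_v$ at a multiplication. The weight of a path is the product of the operands $B_v$ that it passes. Let $C_v$ be the total weight of the paths ending at $v$.

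By distributivity, $\Psi$ is the sum, over all paths that reach a variable, of the weight times that variable. The paths through a multiplication gate $v$ contribute exactly $A_vB_vC_v$ to this sum. In particular, $A_vB_vC_v\le\Psi$.

Let $\mathcal V$ be the set of multiplication gates with $n/4\le\deg f_v\le3n/4$, $\deg B_v\ge1$ and $C_v\ne0$. Along a path the degree falls from $n$ to $1$, and no step reduces it by more than half. The first degree that is at most $3n/4$ therefore exceeds $3n/8$. Hence, on every path, the degrees $\deg B_v$ of its gates in $\mathcal V$ sum to at least $n/8$. It follows that
$$\frac n8\,\Psi\le\sum_{v\in\mathcal V}(\deg B_v)\,A_vB_vC_v.$$

For $v\in\mathcal V$ we have $\deg A_v\ge n/8$ and $\deg C_v\ge n/4$. Apply $\Lambda$. By Lemma 2 and $k\ge2$,
$$\frac n8\le\sum_{v\in\mathcal V}\deg B_v\cdot O\!\left(\Big(\frac{\log^8n}{n\deg B_v}\Big)^{k-1}\right)=|\mathcal V|\cdot O\!\left(\Big(\frac{\log^8n}{n}\Big)^{k-1}\right).$$
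This is the claimed bound on $|\mathcal V|$. ∎

### Proof of Lemma 3

*Step 1: Chains.* Write all integers in base $p$. Let $\mathbf i\preceq\mathbf m$ mean that every digit of every $i_g$ is at most the corresponding digit of $m_g$, and let $\prec$ be the strict version. Let $\phi(\mathbf m)$ be the product of the factorials of all digits of all components of $\mathbf m$. It is non-zero modulo $p$.

By Lucas' theorem, $\binom{\mathbf m}{\mathbf i}$ is congruent to $\phi(\mathbf m)/(\phi(\mathbf i)\phi(\mathbf m-\mathbf i))$ if $\mathbf i\preceq\mathbf m$, and to zero otherwise. Unrolling (2) yields
$$N(\mathbf n)\equiv\phi(\mathbf n)\sum_{\mathbf 0=\mathbf i_0\prec\dots\prec\mathbf i_l=\mathbf n}\ \prod_{r=1}^{l}\frac{-\bar{\mathbf w}_{|\mathbf i_{r-1}|}^{\,\mathbf i_r-\mathbf i_{r-1}}}{\phi(\mathbf i_r-\mathbf i_{r-1})}\pmod p.\tag{11}$$

*Step 2: Group sizes.* We use the digit positions as follows.

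- Position $k-g$ is the *clock* of group $g$, for $g\in[k]$.
- Positions $k,\dots,k+3$ form a register $A$, and positions $k+4,\dots,k+7$ form a register $B$.
- Position $k+8+d$ of the $g$-th component holds counter $(g,d)$, for $0\le d<c$.

The *checksum* of an integer is $\sum_{d<c}(c+d)s_d$, where $s_d$ is its digit in position $k+8+d$. Suppose that no digit decreases. If the checksum is unchanged, then all $s_d$ are unchanged. If it increases by $c+d$ with $0\le d<c$, then $s_d$ increases by one and the others are unchanged, because two increments would add at least $2c$.

A register in *epoch* $j$ will hold a digit vector
$$\rho_j(v,h):=(jW+v,\ jW-v,\ h,\ 2cj-h),$$
which records a state $v$ and a checksum $h$. Its digit sum depends only on $j$. So if its digits cannot decrease, a register cannot change within an epoch.

Let $n_g$ have the digit $3T$ in its own clock position and $D$ in each counter position. In addition, let $n_1$ hold $\rho_T(0,h^*)$ in both registers, where $h^*:=kD\sum_{d<c}(c+d)\le2cT$. All other digits are zero. Since $p>(W+2c)T$ and $kD\le T$, no carries occur in $\sum_gn_g$, and hence none occur in $|\mathbf i|$ for any $\mathbf i\preceq\mathbf n$. The bounds on $n$ follow.

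*Step 3: Residues.* There will be $3kT$ moves. Move $t$ belongs to the group $g\equiv t\pmod k$. An integer *shows time* $t\in\{0,\dots,3kT\}$ if each of its clock digits is the number of moves among $1,\dots,t$ that belong to the corresponding group.

For $j\in[T]$ put $\tau_j:=3k(j-1)$. Let $\lambda_j(v'):=c+d_j$ if $v'\in I_j$, and $\lambda_j(v'):=0$ otherwise. Call $s\in[n]$ *admissible* if it shows a time $t\ge1$ and matches the appropriate row below for some states $v,v'$ and integers $h$ and $h'=h+\lambda_j(v')$.

| Phase | Time | $A$ | $B$ | Checksum |
|---|---|---|---|---|
| $(j,1)$ | $\tau_j<t<\tau_j+k+g_j$ | $\rho_j(v',h')$ | $\rho_{j-1}(v,h)$ | $h$ |
| $(j,2)$ | $\tau_j+k+g_j\le t\le\tau_j+2k$ | $\rho_j(v',h')$ | $\rho_{j-1}(v,h)$ | $h'$ |
| $(j,3)$ | $\tau_j+2k<t\le\tau_j+3k$ | $\rho_j(v',h')$ | $\rho_j(v',h')$ | $h'$ |

We also call $s=0$ admissible, in phase $(0,3)$ with $v'=h'=0$. Note that $n$ is admissible. In phase $(j,1)$ the difference
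$$A-B=\big(W+v'-v,\ W-v'+v,\ \lambda_j(v'),\ 2c-\lambda_j(v')\big)\tag{12}$$
has non-negative entries. Let $\phi(A-B)$ be the product of their factorials.

Put $\bar w_{s,g}:=0$ unless $s$ is admissible, shows a time $t<3kT$, and move $t+1$ belongs to $g$. In that case put
$$\bar w_{s,g}:=\begin{cases}C_j(v,v')\,\phi(A-B)^2&\text{if }t=\tau_j+1\text{ for some }j,\\1&\text{otherwise.}\end{cases}$$
Once the factorials modulo $p$ are tabulated, each residue takes a bounded number of operations on integers with $O(\log n)$ bits.

*Step 4: Contributing chains are runs.* Consider a chain with a non-zero term in (11). All its totals $|\mathbf i_r|$ are admissible, and from time $t$ only the group that owns move $t+1$ can change. The next time is $t$ or $t+1$, because move $t+2$ advances the clock of a different group.

Within a phase both registers keep their epochs and so are unchanged. The checksum, and with it every counter, is then unchanged too. Since each step of the chain changes something, each step advances the time by exactly one. A step within a phase changes only a clock. The changes of phase act as follows.

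- At move $\tau_j+1$, register $B$ keeps $(v,h)$, so the counters are unchanged. Group 1 writes $\rho_j(v',h+\lambda_j(v'))$ into $A$, for some state $v'$.
- At move $\tau_j+k+g_j$, the registers are unchanged and the checksum grows by $\lambda_j(v')$. The move belongs to group $g_j$. So counter $(g_j,d_j)$ grows by one if $v'\in I_j$, and no other counter changes.
- At move $\tau_j+2k+1$, group 1 copies $A$ into $B$, and the counters are unchanged.

The chain ends at $\mathbf n$, so it describes a run with $v_T=0$ in which all counters end at $D$. Conversely, each such run determines one chain of this form. Indeed, by (12) its digits never decrease, and they end at the digits of $\mathbf n$.

*Step 5: Weights.* Apart from signs, moves $\tau_j+1$ and $\tau_j+2k+1$ each contribute $1/\phi(A-B)$, with $A-B$ as in (12). Move $\tau_j+2$ stays within phase $(j,1)$, since $k+g_j\ge3$. It increases one component by a power of $p$, so by Fermat's little theorem it contributes $C_j(v,v')\phi(A-B)^2$. All other moves contribute $1$. The product in (11) is thus $(-1)^{3kT}$ times the weight of the run, and we take $\gamma:=(-1)^{3kT}/\phi(\mathbf n)$. ∎

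### Proof of Theorem 2

*The inequality $e_k\ge\sigma k$.* Suppose that $k$-group instances can be solved in time $O(n^e)$ with $e>1$, and fix $c\ge1$. Take a weighted branching program. Adding unused variables multiplies $Z$ by a known power of two, so we may assume that $kc$ divides $\nu$. Split the variables into $kc$ equal blocks indexed by $(g,d)$. Identify the assignments of a block with $0,\dots,K-1$, where $K:=2^{\nu/(kc)}$. Put
$$D:=SK,\qquad W:=2S,\qquad T:=S(K+1)+kc(D+2),$$
and let $p>(W+2c)T$ be prime.

Introduce a variable $y_{g,d}$ for each block. By interpolation over $\mathbb F_p$, write $M_j(\xi_{\iota_j})$ as a matrix polynomial $\tilde M_j$ of degree less than $K$ in the variable of the block containing $\iota_j$. Then $G:=[\tilde M_1\cdots\tilde M_S]_{0,0}$ has degree at most $D$ in each variable. Let
$$\eta(y):=\sum_{r=0}^D\Big(\sum_{a=0}^{K-1}a^r\Big)y^{D-r}.$$
For $0\le r\le D$, the coefficient of $y^D$ in $y^r\eta(y)$ is $\sum_aa^r$. Hence $Z\bmod p$ is the coefficient of $\prod y_{g,d}^D$ in $G\prod\eta(y_{g,d})$.

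We express this coefficient as the value of a counter program. Instruction $j$ acts on a row vector of polynomials by multiplying it by $C_j$ and then multiplying the entries in $I_j$ by $y_{g_j,d_j}$. Starting from $(1,0,\dots,0)$, the value is the coefficient of $\prod y_{g,d}^D$ in entry $0$ of the final vector.

Split a row vector of length $2S$ into halves $(f,f')$. To multiply $f$ by a matrix polynomial $\sum_{r=0}^{q}B_ry^r$, start from $(f,0)$ and apply the instructions
$$(f,f')\mapsto(yf,\ f'+fB_r),\qquad r=0,\dots,q,$$
followed by $(f,f')\mapsto(f',0)$. Doing this for the $\tilde M_j$ and for the scalar polynomials $\eta(y_{g,d})$ takes $T$ instructions. The counter program can be built in time $S^{O(1)}p^3$.

Apply Lemma 3. To realize its residues, choose any integer $Q$ with $(n+1)p\le Q\le n^2$. Let $a_{t,g}$ be the integer in $[tp,tp+p)$ that is congruent to $-\bar w_{t-1,g}$. The fractions $a_{t,g}/Q$ lie in $(0,1)$ and increase strictly in $t$. Put $b_t:=a_{t,1}/Q$, and let $F_g$ be the piecewise linear distribution function on $[0,1]$ with $F_g(b_t)=a_{t,g}/Q$. In particular, $F_1$ is uniform. One exact evaluation of $\Psi(\mathbf n)$ now yields $Z\bmod p$.

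Since $|Z|\le2^{O(S^2)}$, the Chinese remainder theorem recovers $Z$ from $O(S^2)$ such primes. By Chebyshev's estimates, all of them can be chosen below $S^{O(1)}K$. The total time is $S^{O(1)}K^{e(c+k+8)}$, so
$$\sigma\le\frac{e(c+k+8)}{kc}.$$
Letting $c\to\infty$ gives $e\ge\sigma k$.

*The inequality $\limsup e_k/k\le\sigma$.* Given a $k$-group instance, set $z_k=1$ and let $K$ be the least power of two exceeding $n$. By Lagrange interpolation in each variable,
$$(K-1)!^{\,k-1}\,\frac{n!}{\mathbf n!}\,N(\mathbf n)=\sum_{z\in\{0,\dots,K-1\}^{k-1}}P_n(z,1)\prod_{g<k}\beta_g(z_g).\tag{13}$$
Here $\beta_g(a)$ is $(K-1)!$ times the coefficient of degree $n_g$ in the Lagrange basis polynomial for the node $a$. It is an integer with $O(n\log n)$ bits. Encode $z$ by $\nu=(k-1)\log_2K$ bits.

By (3), $P_n$ is the total weight of the paths from $0$ to $n$ in an acyclic graph whose edge $(s,m)$ has weight $-\binom msL_s^{m-s}$. Replace this edge by one edge of weight $-\binom ms$ followed by $m-s$ edges of weight $L_s$. Each $L_s$ is an affine function of the bits, so it can be replaced by $\nu+1$ parallel edges that depend on at most one bit each. Each factor $\beta_g(z_g)$ can be appended as a decision tree with $O(n)$ edges, whose leaves lead to a common vertex.

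Order the edges topologically by their tails. To an edge $(a,a')$ associate the identity matrix with the weight of the edge inserted in position $(a,a')$. The product of these matrices has the path sums as its entries, and one further matrix moves the entry of the sink to position $(0,0)$. After padding, (13) is the total of a weighted branching program of size $O(n^4)$. The program can be built in polynomial time, with an exponent independent of $k$.

For any $\alpha>\sigma$ we conclude that $e_k\le\alpha(k-1)+C_\alpha$, where $C_\alpha$ does not depend on $k$. ∎

### Proof of Theorem 3

We first evaluate (3) with $\tilde O(n^{3/2})$ operations in any commutative ring in which $1,\dots,n$ are invertible. Polynomials of degree $O(n)$ over such a ring can be multiplied in $\tilde O(n)$ operations (Cantor and Kaltofen, 1991). By Newton iteration, the same bound holds for inverting a power series with constant term $1$ to order $n$.

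Divide $0,\dots,n$ into consecutive blocks of length $\lceil\sqrt n\rceil$, the last possibly shorter. For every $m$ not yet treated, maintain the part of the sum in (3) that comes from completed blocks. The values $P_a,\dots,P_{a+r-1}$ of the next block then follow from (3) in $O(r^2)=O(n)$ operations. The contribution of this block to a later index $a+i$ is
$$\sum_{j<r}\binom{a+i}{a+j}L_{a+j}^{i-j}P_{a+j}=\binom{a+i}{a}\,[X^i]\sum_{j<r}\frac{P_{a+j}}{\binom{a+j}{a}}\cdot\frac{X^j}{(1-L_{a+j}X)^{j+1}}.$$
This follows from $\binom{a+i}{a+j}\binom{a+j}{a}=\binom{a+i}{a}\binom ij$ and $[X^i]\,X^j(1-LX)^{-j-1}=\binom ijL^{i-j}$.

The degrees of the denominators sum to at most $r^2=O(n)$. Add the fractions along a balanced binary tree and expand the result to order $n$. This updates all later indices in $\tilde O(n)$ operations. There are $O(\sqrt n)$ blocks, which gives the bound $\tilde O(n^{3/2})$.

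Now let $n_k$ be the largest group size. Put $z_k=1$ and work with polynomials in $z_1,\dots,z_{k-1}$ modulo $z_1^{n_1+1},\dots,z_{k-1}^{n_{k-1}+1}$. By Kronecker substitution, a ring operation costs $\tilde O(n_1\cdots n_{k-1})$ scalar operations. All $N(\mathbf i)$ with $\mathbf i\le\mathbf n$ can be read off from the $P_s$. As $n\le kn_k$, the first claim follows.

For exact evaluation, note that $0\le N(\mathbf n)\le n^{2n}$. Run the algorithm modulo each of the $2n$ smallest primes greater than $n$, and apply the Chinese remainder theorem. These primes have $O(\log n)$ bits, so the total time is $\tilde O(n^{k+3/2})$. ∎

### Proof of Corollary 1

Take the two-group instances from the proof of Theorem 2, with $Q=(n+1)p$. Regard the $1-X_i$ as $p$-values, and put $t_i:=1-b_{n+1-i}$. The first group is uniform. As in Roquain and Villers (2011), the summand $\mathbf i$ of (1), with $\mathbf m=\mathbf n$, is the probability that exactly $i_1$ true and $i_2$ false hypotheses are retained. In particular, $\mathbb P(R=0)=\Psi(\mathbf n)$. Since $p$ divides $Q$, we also have
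$$Q^n\,\mathbb E[R-V]\equiv\sum_{\mathbf i<\mathbf n}(n_2-i_2)\binom{\mathbf n}{\mathbf i}\mathbf w_{|\mathbf i|}^{\,\mathbf n-\mathbf i}N(\mathbf i)\pmod p.$$

Unroll $N(\mathbf i)$ as before. The right side becomes the negative of the right side of (11), with each chain weighted by the second component of its last step. In every contributing chain, the last step only advances the clock of group 2, which occupies position $0$. That component therefore equals $1$, and
$$Q^n\,\mathbb E[R-V]\equiv-N(\mathbf n)\pmod p.$$

Either quantity thus determines $N(\mathbf n)\bmod p$, which is all that the reduction uses. An $O(n^{2-\varepsilon})$ algorithm with $0<\varepsilon<1$ would give $\sigma\le1-\varepsilon/2$. ∎

## References

Abboud, A., Hansen, T. D., Vassilevska Williams, V., Williams, R., 2016. Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made. Proc. 48th STOC, 375–388.

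Blanchard, G., Dickhaus, T., Roquain, E., Villers, F., 2014. On least favorable configurations for step-up-down tests. Statist. Sinica 24, 1–23.

Cantor, D. G., Kaltofen, E., 1991. On fast multiplication of polynomials over arbitrary algebras. Acta Inform. 28, 693–701.

Galgana, R., Greenwald, A., Oyakawa, T., 2021. A dynamic programming algorithm to compute joint distribution of order statistics on graphs. arXiv:2111.10939.

Glueck, D. H., Karimpour-Fard, A., Mandel, J., Hunter, L., Muller, K. E., 2008. Fast computation by block permanents of cumulative distribution functions of order statistics from several populations. Comm. Statist. Theory Methods 37. arXiv:0705.3851.

Jerrum, M., Snir, M., 1982. Some exact complexity results for straight-line computations over semirings. J. ACM 29, 874–897.

Jones, J. P., Matijasevič, Y. V., 1984. Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. J. Symbolic Logic 49, 818–829.

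Kiah, H. M., Vardy, A., Yao, H., 2021. Computing permanents on a trellis. arXiv:2107.07377.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J., 2026. ETH is dead, long live SH. arXiv:2611.02650.

Moscovich, A., 2020. Fast calculation of p-values for one-sided Kolmogorov-Smirnov type statistics. arXiv:2009.04954.

Raz, R., 1998. A parallel repetition theorem. SIAM J. Comput. 27, 763–803.

Roquain, E., Villers, F., 2011. Exact calculations for false discovery proportion with application to least favorable configurations. Ann. Statist. 39, 584–612.

Tijdeman, R., 1980. The chairman assignment problem. Discrete Math. 32, 323–330.

Valiant, L. G., 1979. The complexity of computing the permanent. Theoret. Comput. Sci. 8, 189–201.

von Schroeder, J., Dickhaus, T., 2020. Efficient calculation of the joint distribution of order statistics. Comput. Statist. Data Anal. 144. arXiv:1812.09063.

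Williams, R., 2016. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. Proc. 31st CCC, 2:1–2:17.

Yehudayoff, A., 2019. Separating monotone VP and VNP. Proc. 51st STOC, 425–429.
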